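# The Optimal Cost of Acting Privately in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who watches an agent act can learn about the model on which the agent planned. We determine, up to absolute constants, how much reward the agent must give up to prevent this in a Markov decision process with an arbitrarily large state space. The secret is the whole model: all rewards and transition probabilities may change at once. The observer sees every state and action. We prove that the maximum-causal-entropy policy, with no added noise, is differentially private and minimax optimal. With horizon $H$, $A$ actions and value sensitivity $\Delta$, one run costs $\Theta(H\Delta\log A\cdot\min\{H,\log(1/\delta)\}/\epsilon)$, until this reaches the trivial loss $H$. The privacy losses of successive decisions therefore do not accumulate as composition theorems suggest. We also find the tight dependence on the number of observed runs and on the number of transitions with which an adversary can tamper. In contrast, every method that first privatizes the model or the policy loses $\Omega(H)$ in the worst case, however small $\Delta$ is.

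## I. Introduction

An agent that acts on private knowledge exposes that knowledge to anyone who watches it. A firm's purchases, for example, tell its competitors what it believes about demand. Gohari, Hale and Topcu [1] posed this problem for Markov decision processes (MDPs), using differential privacy [2]. They perturb each transition vector with the Dirichlet mechanism and plan in the perturbed MDP. They then study the gap between the predicted and actual values of the resulting policy. Their work leaves open the underlying question: how much reward *must* an agent give up so that its actions hide what it knows?

Two features of this question matter. First, knowledge is rarely confined to one transition vector. A single demand forecast affects every state, so we allow all entries of the model to change at once. Second, the observer sees only the decisions actually taken. Privatizing the policy also protects decisions at states that are never visited. We show that this is prohibitively expensive in large state spaces.

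We therefore require privacy of what is observed. Suppose that the observer watches $n$ runs and may tamper with $k$ transitions. Our main result is that the minimax loss per run is

$$
\Theta\left(H\min\left\{1,\frac{\Delta K\log A}{\epsilon}\right\}\right),\tag{1}
$$

where $\Delta$ is the sensitivity of the value function and

$$
K:=\min\{nH,\ \ell+\sqrt{\bar n\ell}\},\qquad \ell:=\log(1/\delta),\qquad \bar n:=n+\min\{k,nH\}.\tag{2}
$$

Theorems 1–3 give the parameter ranges. The result covers ordinary differential privacy of the state-action trajectories, where the secret dynamics also generate the states. It also covers privacy of the actions in a fixed environment, for both finite and discounted infinite horizons.

The optimal mechanism is a familiar one, the maximum-causal-entropy policy [3] at a suitable temperature. Each of its decisions is an instance of the exponential mechanism [4]. Composing the decisions gives a factor $\sqrt{nH\ell}$ in place of $K$. By (2), however, *an entire run counts for no more than one tampered transition*. The reason is that the difference between two models' value functions is bounded and is nearly a martingale along a run. The privacy loss is the sum of those of its increments that the agent contributes.

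The lower bound applies to all agents, including those with memory. It shows that the term $\ell$ is unavoidable: with probability about $\delta$, honest random transitions imitate an adversary who tampers with order $\ell$ steps. The bound is a worst case over state spaces, and its instances have exponentially many states in $H$. We do not claim optimality for small state spaces.

**Related work.** Benvenuti et al. [5] follow the approach of [1] for reward functions that differ in one entry. Wang and Hegde [6] let all rewards change and add functional noise to a value function on a one-dimensional state space. Private reinforcement learning [7], [8] protects the users who supply training data, and [9] treats a state trajectory itself as the secret.

The closest work is by Zhang et al. [10]. They observe that one action drawn from a KL-regularized bandit policy is private, in the spirit of private prediction [11]. They handle repeated actions by composition [12]. For one run of an MDP, we improve on that approach by a factor of order $\sqrt{H/\ell}$ and prove that no further improvement is possible. Entropy maximization has also been used to make behavior unpredictable [13], although [14], [15] point out that it need not prevent inference. Our results quantify the protection it gives against finitely many observed runs.

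Our privacy proof uses Burkholder's method of concave potentials for martingale transforms [16]. The resulting moment bound has the form of truncated concentrated differential privacy [17]. One sensitivity estimate uses the total-variance argument familiar from [18]. The lower bound uses a correlation test in the style of fingerprinting [19], [20]. Its new ingredient is a hidden relabeling of random transitions, which lets one pair of adjacent models support many tests within a run.

## II. Preliminaries

### A. Notation

Logarithms are natural. For a transition kernel $P$ and a function $f$ on states, write $Pf(s,a):=\sum_{s'}P(s,a,s')f(s')$. Total variation distance is half the $1$-norm distance. A fair sign is a uniform random element of $\{-1,1\}$. Throughout, $A\ge2$, $0<\epsilon\le1$ and $0\le\delta\le1/e$. If $\delta=0$, then $K=nH$.

### B. Markov decision processes

An MDP has a finite state space $\mathcal S$, action sets $\mathcal A_s$ of size at most $A$, rewards $r(s,a)\in[0,1]$, a kernel $P$, a horizon $T$ and a discount factor $\gamma$. We treat two cases:

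- Finite horizon: $T<\infty$, $\gamma=1$ and $H:=T$.
- Infinite horizon: $T=\infty$, $0<\gamma<1$ and $H:=1/(1-\gamma)$.

The return of a run is $\sum_{0\le t<T}\gamma^tr(s_t,a_t)$. The *model* $m=(r,P)$ is secret, and everything else is public.

There are $n$ runs from public initial states, with their steps interleaved in any fixed order. The *transcript* lists all their states and actions. An *agent* receives $m$ and chooses each action from the transcript so far. It may use private randomness and memory.

An *environment* $\mathcal E$ assigns a distribution to each next state, given the transcript so far. The kernel $P$ is one such environment. We write $\mathbb P_{m,\mathcal E}$ for the law of the transcript.

### C. Differential privacy

Fix $b_r,b\ge0$, not both zero. Our first definition is ordinary differential privacy of the map from the model to the observed trajectories.

**Definition 1 (Closed-loop privacy).** Let $T<\infty$. Models $m,m'$ are adjacent if $|r-r'|\le b_r$ and $e^{-b}P'\le P\le e^bP'$ in every entry. An agent is closed-loop private if, for all adjacent models and all events $E$,

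$$
\mathbb P_{m,P}(E)\le e^\epsilon\,\mathbb P_{m',P'}(E)+\delta.
$$

For this definition we set $k:=0$ and $\Delta:=b_rH+6bH^{3/2}$.

In [1], transition vectors are compared in the $1$-norm. A transition may then be possible under one model and impossible under its neighbor, and the agent may have no way to hide it. To isolate what the agent reveals, we hold the environment fixed.

Call $\mathcal E$ *$k$-close* to $P$ if, along every transcript it can produce, the total variation distances between its next-state distributions and the vectors $P(s_t,a_t)$ sum to at most $k$. This allows for both tampering and model error.

**Definition 2 (Action privacy).** Let $k\in[0,\infty]$. Models $m,m'$ are adjacent if $|r(s,a)-r'(s,a)|\le b_r$ and $\|P(s,a)-P'(s,a)\|_1\le b$ for every $(s,a)$. An agent is action private if, for all adjacent models, all environments $\mathcal E$ that are $k$-close to $P$ or to $P'$, and all events $E$,

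$$
\mathbb P_{m,\mathcal E}(E)\le e^\epsilon\,\mathbb P_{m',\mathcal E}(E)+\delta.
$$

For this definition we set $\Delta:=b_rH+bH^2$.

The case $k=\infty$ is the usual notion of privacy against an adaptive adversary. When $b=k=0$, the two definitions coincide.

**Definition 3 (Cost of privacy).** The loss of an agent on $m$ is the optimal expected return minus the agent's expected return under $\mathbb P_{m,P}$, averaged over the $n$ runs. Its cost of privacy is the supremum of this loss over $m$.

### D. The exponential mechanism

Given scores $Q(a)$ and a temperature $\tau$, the exponential mechanism [4] selects $a$ with probability proportional to $e^{Q(a)/\tau}$. If the scores have sensitivity $\Delta$, one selection is $(2\Delta/\tau,0)$-differentially private.

## III. Privacy-Preserving Synthesis Algorithm

### A. Algorithm

The algorithm applies the exponential mechanism at every step. Its scores are computed with the same soft maximum that normalizes the mechanism.

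**Algorithm 1.** *Input:* the model $(r,P)$ and the public parameters.

1. Set $\tau:=25\Delta K/\epsilon$ and $\tau_t:=\tau\gamma^{-t/2}$.
2. Solve the following equations, with $V_T=0$ if $T<\infty$:
$$
Q_t=r+\gamma PV_{t+1},\qquad V_t(s)=\tau_t\log\Big(\frac1{|\mathcal A_s|}\sum_{a\in\mathcal A_s}e^{Q_t(s,a)/\tau_t}\Big).\tag{3}
$$
3. In state $s$ at stage $t$ of any run, draw the action from
$$
\pi_t(a\mid s):=\frac1{|\mathcal A_s|}\,e^{(Q_t(s,a)-V_t(s))/\tau_t}.
$$

The policy is executed but not published.

The soft maximum in (3) lies between the smallest and largest scores and is nonexpansive in the maximum norm. For $T=\infty$, the equations therefore define a $\gamma$-contraction on bounded sequences $(V_t)$, and we take its fixed point. For either horizon,

$$
0\le V_t\le H,\qquad \max_aQ_t(s,a)-\tau_t\log A\ \le\ V_t(s)\ \le\ \sum_a\pi_t(a\mid s)Q_t(s,a).\tag{4}
$$

The gap in the last inequality is $\tau_t$ times the relative entropy of $\pi_t(\cdot\mid s)$ with respect to the uniform distribution.

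### B. Proof of differential privacy

Fix adjacent models $m,m'$, and use primes for quantities computed from $m'$. Under Definition 1, let $\bar P:=P$. Under Definition 2, let $\bar P$ be either $P$ or $P'$. Put

$$
D_t:=V_t-V'_t,\qquad \xi_t:=Q_t-Q'_t-\gamma\bar PD_{t+1},\qquad \eta:=\Delta/\tau.
$$

The first lemma bounds the total disagreement between the models that remains from any state.

**Lemma 1.** Under Definition 1, assume that $\tau\log A\le1$ and $b\le1/H$. Under Definition 2, no assumption is needed. There are functions $W_t:\mathcal S\to[0,\Delta]$ such that, for all $t<T$, $s$ and $a$,

$$
|\xi_t(s,a)|+\gamma\bar PW_{t+1}(s,a)\le W_t(s).\tag{5}
$$

Moreover, $|D_t(s)|\le\max_a|Q_t(s,a)-Q'_t(s,a)|\le W_t(s)$.

*Proof.* See Appendix I.

Define the privacy loss of the actions by

$$
L:=\sum_{i=1}^n\sum_{t<T}\log\frac{\pi_t(a^i_t\mid s^i_t)}{\pi'_t(a^i_t\mid s^i_t)}.
$$

By Lemma 1, a term at stage $t$ has absolute value at most $2\eta\gamma^{t/2}$. Since $\sum_{t<T}\gamma^{t/2}\le2H$, the series converges uniformly and

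$$
|L|\le4nH\eta.\tag{6}
$$

In every environment, $e^L$ is the density of $\mathbb P_{m,\mathcal E}$ with respect to $\mathbb P_{m',\mathcal E}$. The next lemma is the key estimate. For fixed $\eta$, $n$ and $k$, its bound stays bounded as the horizon grows.

**Lemma 2.** Under the assumptions of Lemma 1, let $\mathcal E$ be $k$-close to $\bar P$. If $\lambda>0$ and $(2\lambda+1)\eta\le2/5$, then

$$
\mathbf E_{m,\mathcal E}\big[e^{\lambda L}\big]\le\exp\big(2\lambda(\lambda+1)\eta^2\bar n\big).
$$

*Proof.* See Appendix II.

**Theorem 1.** With $\Delta$ as in Definition 2, Algorithm 1 is action private. With $\Delta$ as in Definition 1, it is closed-loop private whenever $\Delta K\log A\le\epsilon/25$.

*Proof.* We have $\eta=\epsilon/(25K)$ and $K\ge1$. The closed-loop hypothesis gives $\tau\log A\le1$ and

$$
b\le\frac{\epsilon}{100H^{3/2}K}\le\frac1H,\tag{7}
$$

so the lemmas apply under both definitions. We claim that, in every environment $k$-close to $\bar P$,

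$$
\mathbb P_{m,\mathcal E}(L>\epsilon/2)\le\delta/2.\tag{8}
$$

If $K=nH$, this follows from (6). Otherwise $K=\ell+\sqrt{\bar n\ell}$, and we take $\lambda:=4\ell/\epsilon\ge4$. Then $(2\lambda+1)\eta\le9/25$ and $\lambda(\lambda+1)\le20\ell^2/\epsilon^2$. By Lemma 2 and Markov's inequality, the probability in (8) is at most $\exp(40\ell/625-2\ell)\le\delta/2$. This proves (8), and hence action privacy.

For closed-loop privacy, the log-likelihood ratio of $\mathbb P_{m,P}$ to $\mathbb P_{m',P'}$ is $L+L_0$, where $L_0$ sums $\log(P/P')$ over the $nH$ transitions. Each term of $L_0$ lies in $[-b,b]$ and has conditional mean at most $b(e^b-1)\le2b^2$, as in [12].

If $K=nH$, then (7) gives $|L_0|\le\epsilon/100$. Otherwise $K^2\ge n\ell$, so $nHb^2\le\epsilon^2/(10^4\ell)$. The conditional means then sum to at most $\epsilon/4$, and the Azuma–Hoeffding inequality gives

$$
\mathbb P_{m,P}(L_0>\epsilon/2)\le\exp\Big(-\frac{(\epsilon/4)^2}{2nHb^2}\Big)\le\delta/2.
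$$

Together with (8), this shows that $L+L_0\le\epsilon$ with probability at least $1-\delta$, which implies closed-loop privacy. ∎

## IV. Utility Analysis

### A. Upper bound

**Theorem 2.** On every model and from every initial state, Algorithm 1 loses at most

$$
H\min\{1,\ 50\,\Delta K\log A/\epsilon\}.
$$

*Proof.* Let $V^*_t$ be the optimal value and $V^\pi_t$ the value of $\pi$. Iterating the last inequality in (4) gives $V^\pi_0\ge V_0$. The lower bound on $V_t(s)$ in (4) gives

$$
\max_s(V^*_t-V_t)(s)\le\tau_t\log A+\gamma\max_s(V^*_{t+1}-V_{t+1})(s).
$$

All the values are bounded, so

$$
V^*_0-V^\pi_0\le\log A\sum_{t<T}\gamma^t\tau_t\le2H\tau\log A.
$$

The loss is also at most $H$. ∎

### B. Lower bound

Let $h:=\lfloor H/4\rfloor$, and let $B\ge3$ be an integer. Run $i$ starts at the root of its own tree of depth $h$. Each internal state $v$ has $A$ actions, all with reward zero. Each pair $(v,a)$ has its own $2B$ children, and the next state is uniform among them. The secret will lie entirely in what happens from the leaves onward.

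**Lemma 3.** Let $H\ge20$ and $c_1:=10^{-4}$. Under either definition, the trees can be extended to a finite state space, with one action per state from the leaves onward, so that the following holds. Every function $R$ from leaves to $[0,c_1H]$ has a model $m[R]$ in which the expected return of a run reaching leaf $f$ is a fixed constant plus $R(f)$. The transitions from $f$ onward depend only on $R(f)$. If $\|R-R'\|_\infty\le c_1\Delta$, then $m[R]$ and $m[R']$ are adjacent.

*Proof.* See Appendix III.

The next lemma provides a hidden sign that is correlated with high scores. A small change of the score erases that correlation.

**Lemma 4.** There is an absolute constant $c_0\in(0,1]$ such that, for every $A\ge2$, some distribution $\mu$ on $[0,1]$, with mean $\bar y$, has the following properties.

1. The maximum of $A$ independent samples has mean at least $\bar y+c_0$.
2. Let $0<\theta\le1/2$ and $y\sim\mu$, and let $\sigma\in\{-1,1\}$ satisfy $\mathbf E[\sigma\mid y]=\theta(y-\bar y)$. Then $\sigma$ is fair. There are increasing bijections $F_{\pm1}$ of $[0,1]$ such that $F_\sigma(y)$ has law $\mu$, is independent of $\sigma$, and satisfies $|F_\sigma(y)-y|\le2\theta/\log A$.

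*Proof.* See Appendix IV.

**Theorem 3.** There are absolute constants $c,C_0>0$ with the following property. Let $H\ge C_0$ and $\delta\le\epsilon^3/C_0$. Under either definition, and for all $A,n,k,b_r,b$, there are a finite state space, action sets and initial states on which every private agent has cost at least

$$
cH\min\{1,\ \Delta K\log A/\epsilon\}.
$$

*Proof.* We may assume $\delta>0$, because privacy with $\delta=0$ implies privacy for every $\delta$, and $K=nH$ for all sufficiently small $\delta$.

*Step 1: Parameters.* Set $B:=\lceil8/c_0\rceil$ and

$$
N:=\min\big\{nh,\ \max\{n,\lfloor k\rfloor,\lfloor\ell/6\rfloor\}\big\},\qquad u:=\min\{1,\sqrt{\ell/(6N)}\}.
$$

Let $N_0:=\min\{nH,\bar n+\ell\}$. Since $h\ge H/5$, we have $N\ge N_0/15$. Also $K\le2N_0$ and, because $\bar n\le2nH$, $K\le3\sqrt{\ell N_0}$. Therefore

$$
Nu=\min\{N,\sqrt{N\ell/6}\}\ge K/30.
$$

Define

$$
\theta:=\frac{32\epsilon}{c_0Nu}\le\frac{960\epsilon}{c_0K},\qquad \rho:=\frac{2\theta}{\log A},\qquad \alpha:=c_1\min\Big\{1,\frac{\Delta}{3\rho}\Big\}.
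$$

Since $K\ge\min\{H,\ell\}\ge\log C_0$, a large $C_0$ ensures $\theta\le1/(3B)$. In particular, $\rho B\le1$ and $\theta\le c_0/8$.

It suffices to show that every private agent has cost greater than $\alpha hc_0/2$. Suppose that some private agent has cost at most this amount.

*Step 2: A random pair of adjacent models.* Independently for every internal pair $(v,a)$, draw $(y(v,a),\sigma(v,a))$ as in Lemma 4. Also draw an independent uniform bijection $\psi(v,a)$ from its children to $\{1,\dots,B\}\times\{1,2\}$. We call the two coordinates of a child's label its *offset* $z$ and its *tag*. For the leaf $f$ with path $v_0,a_0,\dots,v_h=f$, let

$$
R(f):=\alpha\sum_{t<h}\big(y(v_t,a_t)+\rho z(v_{t+1})\big).\tag{9}
$$

Then $0\le R\le2\alpha h\le c_1H$. Put $m:=m[R]$, and let $P$ be its kernel.

A state at depth $t<h$ of tree $i$ has *position* $(i,t)$. Independently of the above, choose a set $I$ of $N$ *marked* positions. If $N=n$, choose one uniform position in each run. Otherwise choose a uniform $N$-subset. In both cases, each position is marked with probability $N/(nh)$.

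We now construct $y'$ and $\psi'$, with offsets $z'$, from the roots downward. Let $d(v)$ be the sum of $(y-y')+\rho(z-z')$ along the path to $v$. Each state has one of three statuses: *ready*, *waiting* or *dead*. Roots are ready.

If $v$ is unmarked or dead, keep $y'=y$ and $\psi'=\psi$ at all its actions, and let its children inherit its status. If $v$ is marked and not dead, do the following for each action $a$.

- Set $y':=F_\sigma(y)$ if $v$ is ready, and $y':=y$ if $v$ is waiting.
- Let $j\in\{-1,1\}$ be the sign of $d(v)+y-y'$, with $j=1$ at zero. Obtain $\psi'$ from $\psi$ by exchanging the labels $(z,1)$ and $(z+j,2)$ for every $2\le z\le B-1$.
- Assign statuses using the original labels. A child with tag $1$ is ready if $2\le z\le B-1$ and waiting otherwise. A child with tag $2$ is dead.

By induction, $|d|$ is at most $\rho$ at ready states, $2\rho$ at waiting states and $3\rho$ at dead states. Indeed, $|d(v)+y-y'|\le2\rho$ at every marked state that is not dead. The exchange then adds $-j\rho$ at a ready child, zero at a waiting child, and at most $\rho$ in absolute value at a dead child.

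Define $R'$ by (9) using $y'$ and $z'$. Then $\|R-R'\|_\infty\le3\alpha\rho\le c_1\Delta$, so $m':=m[R']$ is adjacent to $m$. Note that the statuses depend only on $I$ and $\psi$.

*Step 3: Two experiments.* Call a marked position *forced* if its run contains a later marked position. Let $\mathcal E$ follow $P$, except that at forced positions it selects a uniform child with tag $1$. It never reaches a dead state at a marked position. Under Definition 2, let $\mathcal E':=\mathcal E$. Under Definition 1, let $\mathcal E'$ agree with $\mathcal E$ inside the trees and follow $P'$ from the leaves onward.

For every outcome of Step 2 and every event $E$, we claim that

$$
\mathbb P_{m,\mathcal E}(E)\le e^\epsilon\mathbb P_{m',\mathcal E'}(E)+\delta',\qquad \delta':=e^{\ell/6}\delta.\tag{10}
$$

If $N=n$, nothing is forced and (10) follows from privacy. If $n<N\le k$, we are under Definition 2, and $\mathcal E$ is $k$-close to $P$.

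In the remaining case, $N\le\ell/6$. Let $J\le N$ be the number of forced positions, and let $E_0$ be the event that all of them lead to tag $1$. For either model, the probability of $E$ with forcing is $2^J$ times the probability of $E\cap E_0$ without forcing. Applying privacy to $E\cap E_0$ proves (10).

Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the variables of Step 2 and the transcript in the experiments $(m,\mathcal E)$ and $(m',\mathcal E')$. By averaging, they also satisfy (10). We distinguish them with the nonnegative statistic

$$
Z:=\prod_{(i,t)\in I:\ s^i_t\text{ ready}}\big(1+u\,\sigma(s^i_t,a^i_t)\big).
$$

*Step 4: The first experiment.* Condition on all scores $y$, all offsets $z$, and $I$. Each offset belongs to two children of a pair, and a fair coin decides which of them has tag $1$. The model $m$ does not depend on these coins, and no internal pair is played twice. Hence even a forced transition is uniform on all $2B$ children. The scores, offsets and transcript therefore have the same joint law as without forcing, and they are independent of $I$.

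Write $y^i_t:=y(s^i_t,a^i_t)$. The policy that always chooses the largest current score obtains an expected score of at least $\bar y+c_0$ per step. Every agent obtains the same expected offsets. Our assumption on the cost thus gives

$$
\frac1{nh}\sum_{i}\sum_{t<h}\mathbf E[y^i_t-\bar y]\ge c_0/2.
$$

A visited marked state is waiting only if the preceding marked step of its run produced offset $1$ or $B$. This has probability at most $2/B\le c_0/4$. Since $y-\bar y\le1$,

$$
\mathbf E\sum_{(i,t)\in I:\ s^i_t\text{ ready}}(y^i_t-\bar y)\ge Nc_0/4.
$$

Neither $m$, $\mathcal E$ nor the statuses depend on the signs. Given $y,\psi,I$ and the transcript, the signs are therefore independent, with means $\theta(y-\bar y)$. For $|x_j|\le1/2$, we have

$$
\prod_j(1+x_j)\ge\exp\Big(\sum_j(x_j-x_j^2)\Big)\ge1+\sum_j(x_j-x_j^2).
$$

It follows that

$$
\mathbf E Z\ge1+Nu\theta(c_0/4-u\theta)\ge1+c_0Nu\theta/8=1+4\epsilon.\tag{11}
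$$

The same conditioning gives

$$
\mathbf E Z^2\le(1+u^2+2u\theta)^N\le\exp(\ell/6+64/c_0).\tag{12}
$$

*Step 5: The second experiment.* We show that $\mathbf E'Z=1$. Fix $I$. Put $\sigma'(v,a):=\sigma(v,a)$ when $v$ is marked and ready, and let $\sigma'(v,a)$ be a fresh fair sign otherwise.

Reveal the pairs in order of depth. The earlier pairs determine $d(v)$ and the status of $v$. Given those pairs, Lemma 4 shows that $y'(v,a)$ has law $\mu$ and that $\sigma'(v,a)$ is an independent fair sign. The labeling $\psi'(v,a)$ is the uniform labeling $\psi(v,a)$ followed by a permutation that does not depend on it. It is therefore uniform and independent of both. Consequently, all the variables $y',\sigma',\psi'$ are mutually independent.

The construction can be inverted along any path from a root. The status of $v$, $d(v)$ and the primed variables at $(v,a)$ determine $y$, then $j$, and then $\psi$. Thus the status of the current state, and every transition distribution used by $\mathcal E'$, are functions of the primed variables at pairs already played. This includes the transitions from a leaf onward. The agent's input $m'$ depends only on $y'$ and $\psi'$.

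We may therefore run the experiment by drawing all $y'$ and $\psi'$ first, and drawing each $\sigma'(v,a)$ only after the agent plays $(v,a)$. Every factor of $Z$ then has conditional mean one, so $\mathbf E'Z=1$.

*Step 6: Contradiction.* By (10), the positive part of $\mathbb P-e^\epsilon\mathbb P'$ has mass at most $\delta'$. It is also dominated by $\mathbb P$. The Cauchy–Schwarz inequality and (12) give

$$
\mathbf EZ\le e^\epsilon\mathbf E'Z+\sqrt{\delta'\,\mathbf EZ^2}\le1+2\epsilon+\delta^{1/3}e^{32/c_0}\le1+3\epsilon
$$

when $C_0\ge e^{96/c_0}$. This contradicts (11). ∎

Theorems 1–3 establish (1). They also show that the policy must remain unpublished.

**Corollary 1.** Let $H\ge C_0$, $\delta\le\epsilon^3/C_0$ and $\Delta>0$. There are a finite state space and an initial distribution with the following property. Every algorithm whose output policy is $(\epsilon,\delta)$-differentially private, for the adjacency of Definition 2, has expected loss at least $cH$ on some model. This includes every algorithm that plans on a privatized model.

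*Proof.* Choose $n$ so large that $\Delta K\log A\ge\epsilon$, and use the uniform distribution on the $n$ roots in Theorem 3. By post-processing, executing a private policy in all $n$ runs is action private. Its average loss equals the policy's loss from this initial distribution. ∎

Composition has a similar limitation. Per-step guarantees that hold at every history compose to a guarantee in every environment, which is the case $k=\infty$. By Theorem 3, any agent certified in this way must pay for a factor $K$ of order $\min\{nH,\sqrt{nH\ell}\}$.

## V. Computational Complexity

For a finite horizon, backward induction solves (3) with $O(T|\mathcal S|^2A)$ arithmetic operations and evaluations of $\exp$ and $\log$. This is the same order as non-private dynamic programming.

For an infinite horizon, set $Q_t=V_t=0$ for $t\ge T_0$, so that the agent acts uniformly from then on. The privacy proof is unchanged, since $\xi_t=0$ at those stages. The bound on the loss increases by at most $\gamma^{T_0}H$. Thus $T_0=\lceil H\log(H/\zeta)\rceil$ stages suffice for an additional loss of at most $\zeta$.

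## VI. Examples

**Example 1.** Consider one finite-horizon run with public, deterministic transitions. The privacy loss telescopes:

$$
\tau L=\sum_{t<T}(r-r')(s_t,a_t)-D_0(s_0).
$$

Here the soft policy is the exponential mechanism on paths. The temperature $2\Delta/\epsilon$ gives privacy with $\delta=0$ at cost $O(H\Delta\log A/\epsilon)$. By Theorem 3, allowing random transitions multiplies this bound by a factor of order $\min\{H,\ell\}$, even when their probabilities are public.

**Example 2.** Let $H=10^4$, $\delta=10^{-6}$ and $n=1$. Formula (2) gives $K\approx18$ for a passive observer, $K\approx26$ when ten transitions may be altered, and $K\approx386$ when all of them may be altered.

## VII. Conclusion

We determined the minimax cost of hiding an entire MDP model from an observer of the agent's behavior. The maximum-causal-entropy policy attains this cost, with optimal dependence on the horizon, the number of actions, the privacy parameters, the number of runs and the amount of tampering. No method that publishes a private model or policy can give a comparable guarantee independently of the state space. The optimal cost when the number of states is polynomial in the horizon remains open.

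## Appendix I: Proof of Lemma 1

If $\bar P=P$, then $\xi_t=r-r'+\gamma(P-P')V'_{t+1}$. If $\bar P=P'$, the same formula holds with $V_{t+1}$ in place of $V'_{t+1}$.

Under Definition 2, this gives $|\xi_t|\le b_r+bH=\Delta/H$. Hence (5) holds with $W_t:=(T-t)\Delta/H$ for a finite horizon and $W_t:=\Delta$ for an infinite horizon.

Under Definition 1, fix $t,s,a$, and let $\nu$ be the variance of $V'_{t+1}$ under $P(s,a)$. Since $|P-P'|\le2bP$ in every entry, centering $V'_{t+1}$ and applying Cauchy–Schwarz gives

$$
|(P-P')V'_{t+1}(s,a)|\le2b\sqrt\nu\le b\sqrt H+b\nu/\sqrt H.
$$

Also $2b\sqrt\nu\le bH\le1$. By (4) and $\tau\log A\le1$,

$$
PV'_{t+1}(s,a)\le Q'_t(s,a)+1\le V'_t(s)+2.
$$

Let $G_t:=(H-V'_t)^2\in[0,H^2]$. The last inequality implies $G_t(s)\le(H-PV'_{t+1}(s,a))^2+4H$, and so

$$
\nu\le PG_{t+1}(s,a)-G_t(s)+4H.
$$

Thus (5) holds with

$$
W_t(s):=(T-t)(b_r+5b\sqrt H)+\frac b{\sqrt H}\big(H^2-G_t(s)\big)\in[0,\Delta].
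$$

For the final assertion, put $w_t:=\max_s(|D_t(s)|-W_t(s))_+$. By nonexpansiveness and (5),

$$
|D_t(s)|\le\max_a|Q_t(s,a)-Q'_t(s,a)|\le W_t(s)+\gamma w_{t+1}.
$$

Hence $w_t\le\gamma w_{t+1}$. Either $w_T=0$, or $\gamma<1$ and the sequence is bounded. In both cases $w_t=0$ for all $t$. ∎

## Appendix II: Proof of Lemma 2

Let $q:=\lambda(\lambda+1)$. Then $q\eta^2\le(2\lambda+1)^2\eta^2/4\le1/25$. Define the potential

$$
U_{t,s}(x):=1+q\left(\frac{2\Delta W_t(s)}{\tau_t^2}-x^2\right),\qquad |x|\le W_t(s)/\tau_t.
$$

On this interval, $|x|\le\eta$ and

$$
1\le U_{t,s}(x)\le1+2q\eta^2\gamma^t.\tag{13}
$$

By Lemma 1, the interval contains both

$$
X_t(s):=D_t(s)/\tau_t\quad\text{and}\quad Y_t(s,a):=(Q_t-Q'_t)(s,a)/\tau_t.
$$

The contribution of an action to $L$ is $Y_t(s,a)-X_t(s)$.

*The agent's move.* Write $U=U_{t,s}$ and $F(x):=e^{\lambda x}U(x)$. Then

$$
\begin{aligned}
e^{-\lambda x}(F''+F')&=qU+(2\lambda+1)U'+U''\\
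&\le q\big(1+2q\eta^2+2(2\lambda+1)\eta-2\big)<0.
\end{aligned}
$$

The second derivative of $w\mapsto F(-\log w)$ is $(F''+F')(-\log w)/w^2$, so this function is concave. Since $\pi'_t(\cdot\mid s)$ sums to one,

$$
\sum_a\pi_t(a\mid s)e^{-Y_t(s,a)}=e^{-X_t(s)}.
$$

Jensen's inequality therefore gives

$$
\sum_a\pi_t(a\mid s)\,e^{\lambda(Y_t(s,a)-X_t(s))}\,U_{t,s}(Y_t(s,a))\le U_{t,s}(X_t(s)).\tag{14}
$$

*The environment's move.* Fix $(s,a)$. The numbers $Q_t-Q'_t$ and $\gamma\bar PD_{t+1}$ lie in $[-\Delta,\Delta]$ and differ by $\xi_t$. Hence

$$
(Q_t-Q'_t)^2\le(\gamma\bar PD_{t+1})^2+2\Delta|\xi_t|\le\gamma\bar P(D_{t+1}^2)+2\Delta|\xi_t|.
$$

Combining this with (5) yields

$$
\gamma\bar P\big(2\Delta W_{t+1}-D_{t+1}^2\big)\le2\Delta W_t(s)-(Q_t-Q'_t)^2.
$$

Since $\tau_{t+1}^{-2}=\gamma\tau_t^{-2}$, the mean of $U_{t+1,s'}(X_{t+1}(s'))$ under $s'\sim\bar P(s,a)$ is at most $U_{t,s}(Y_t(s,a))$.

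Suppose that $s'$ is instead drawn from a distribution at total variation distance $\kappa$ from $\bar P(s,a)$. By (13), the mean increases by at most $2q\eta^2\gamma^t\kappa$. Since $U\ge1$,

$$
\mathbf E\big[U_{t+1,s'}(X_{t+1}(s'))\big]\le e^{2q\eta^2\gamma^t\kappa}\,U_{t,s}(Y_t(s,a)).\tag{15}
$$

*Combining the moves.* Give each run the potential $U_{t,s}(X_t(s))$ on arrival in state $s$ at stage $t$, and $U_{t,s}(Y_t(s,a))$ once it has played $a$. By (14) and (15),

$$
\exp\Big(\lambda L_{\text{so far}}-2q\eta^2\sum_{\text{so far}}\gamma^t\kappa\Big)\prod_{i=1}^n(\text{potential of run }i)
$$

is a supermartingale. By (13), its initial value is at most $e^{2q\eta^2n}$, and every potential is at least one. Moreover, $\sum\gamma^t\kappa\le\min\{k,nH\}$. This proves the bound for every finite part of the transcript. Bounded convergence, using (6), completes the proof. ∎

## Appendix III: Proof of Lemma 3

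We attach to each leaf a Markov chain with a parameter $x\in[0,1]$. Let $\phi(x)$ be the expected return of a run that reaches the leaf, which happens at stage $h$. In each case below, $\phi'\ge H/160$. We can therefore choose $x$ so that $\phi(x)=\phi(0)+R(f)$. If $\|R-R'\|_\infty\le c_1\Delta$, the corresponding parameters satisfy

$$
|x-x'|\le0.016\,\Delta/H.\tag{16}
$$

*Case 1: $b_rH\ge\Delta/2$.* Make the leaf absorbing, with reward $x$. Then $\phi'=\sum_{h\le t<T}\gamma^t\ge3H/4$, and (16) gives $|x-x'|\le b_r$.

*Case 2: Definition 2, with $bH^2\ge\Delta/2$.* The leaf has reward zero. With probability $x/H$ it moves to an absorbing state with reward one, and otherwise it stays in place. Keeping only the first $h$ terms of the derivative gives

$$
\phi'(x)\ge\sum_{j=1}^h\gamma^{h+j}\frac jH\Big(1-\frac xH\Big)^{j-1}\ge\Big(1-\frac1H\Big)^{3h}\frac{h(h+1)}{2H}\ge\frac H{160}.
$$

By (16), the transition vectors differ by $2|x-x'|/H\le b$ in the $1$-norm.

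*Case 3: Definition 1, with $6bH^{3/2}\ge\Delta/2$.* Let $g=2j+1$ be the odd member of $\{h,h+1\}$. From the leaf, toss $g$ coins, one per stage, with heads probability $p:=1/2+x/(4\sqrt g)$. The state records the leaf, the number of tosses and the number of heads. The final states are absorbing, with reward one if heads are in the majority. All other rewards are zero.

The derivative of the majority probability with respect to $p$ is

$$
g\binom{2j}{j}\big(p(1-p)\big)^j\ge\frac g{\sqrt{2g}}\Big(1-\frac1{4g}\Big)^j\ge0.6\sqrt g.
$$

Thus $\phi'\ge0.15(H-h-g)\ge H/160$. Both $p$ and $1-p$ are at least $1/4$, so their logarithms change by at most $|x-x'|/\sqrt g$. By (16) and $g\ge H/5$, this is at most $\Delta/(12H^{3/2})\le b$. ∎

## Appendix IV: Proof of Lemma 4

Let $\mu$ have density proportional to $A^{-y}$ on $[0,1]$. For each $A\ge2$, the expected maximum of $A$ samples strictly exceeds $\bar y$. Moreover, $\bar y\le1/\log A$ and $\mu(y>1/2)=1/(\sqrt A+1)$. The excess therefore has limit inferior at least $1/2$ as $A\to\infty$, so its infimum over $A\ge2$ is positive. This proves the first assertion.

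For the second, $\mathbf E\sigma=0$, and the conditional law of $y$ given $\sigma$ has density $1+\sigma\theta(y-\bar y)$ with respect to $\mu$. Let $S$ and $S_\sigma$ be the survival functions of $\mu$ and of this conditional law. Both are continuous and strictly decreasing on $[0,1]$.

Put $F_\sigma:=S^{-1}\circ S_\sigma$. Given either value of $\sigma$, the variable $F_\sigma(y)$ has law $\mu$, so it is independent of $\sigma$. For $y<1$, the ratio $S(F_\sigma(y))/S(y)=S_\sigma(y)/S(y)$ lies in $[1-\theta,1+\theta]$, and

$$
-\frac d{dy}\log S(y)=\frac{A^{-y}\log A}{A^{-y}-A^{-1}}\ge\log A.
$$

Consequently,

$$
|F_\sigma(y)-y|\le\frac{-\log(1-\theta)}{\log A}\le\frac{2\theta}{\log A}.\qquad∎
$$
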